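\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Multiplex PI Consensus Beyond Stable Averages:\\ An Exact Criterion for Large Populations of Linear Agents\\ with One Directed Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a large population of heterogeneous linear agents, subject to constant disturbances, can be driven to a common constant state by a proportional and an integral layer. The topologies and the nonnegative scalar weights are free to be chosen; the integral layer is undirected and the proportional layer may be directed. The usual hypothesis for this problem is that the average of the agents' matrices is Hurwitz. We show that, once the dynamics are split into irreducible blocks, this is needed only on blocks where the agents are identical or share an invariant cone. On every other block, only the sign of one determinant matters. The conditions are necessary for every network size. They are sufficient when each kind of agent is present in large enough numbers, for which we give no explicit bound. The integral layer can then be a spanning tree, and the proportional layer needs just one directed link, which cannot be dispensed with in general. In particular, sufficiently many unstable planar oscillators of two different kinds can be brought to consensus, however strong their instability and however small their mismatch.
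\end{abstract}

\section{Introduction}

A basic question about any distributed control architecture is which groups of agents it can coordinate at all. For consensus, the question is delicate when the agents are heterogeneous and some of them are unstable. A protocol that uses only differences between states vanishes when the agents agree, so it appears to have no authority over their common motion.

The multiplex proportional-integral (PI) strategy of Burbano and di Bernardo \cite{BdB} is a natural setting for this question. Agents $\dot x_i=A_ix_i+b_i+u_i$ are coupled through two graphs, one carrying proportional links and the other integral links. The main theorem of \cite{BdB} gives consensus for large proportional gain, provided that the average
\[
\Psi_N=\frac1N\sum_{i=1}^NA_i
\]
has negative definite symmetric part. When the average is unstable, the design procedure in \cite{BdB} leaves the relative architecture and adds local state feedback to some nodes.

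Here we ask when the two layers can do the job by themselves. By consensus we mean convergence to a common constant for all initial states and all constant disturbances. We keep the integral layer undirected, allow directed proportional links, and let the designer choose both graphs. We obtain a complete answer for populations in which each kind of agent occurs sufficiently often. Put the matrices $A_i$ simultaneously in block triangular form with irreducible diagonal blocks. The conditions on the average $\Psi$ are:
\begin{itemize}
\item on a block $r$ where the agents are identical, or where their flows preserve a common proper cone, $\Psi^{(r)}$ is Hurwitz;
\item on every other block, $\det(-\Psi^{(r)})>0$.
\end{itemize}
They are necessary for every $N$, and sufficient for large $N$ (Theorem \ref{thm:main}). For sufficiency, the integral layer can be a tree and all proportional links but one can be undirected.

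Thus a stable average, which is the natural condition under strong coupling, is not a limit of the architecture. Outside two structural cases, neither the size of the instability nor the amount of heterogeneity matters. The proof relies on the layers having different topologies. A node that follows one neighbour through a proportional link and another through an integral link mixes them in a frequency-dependent proportion, and an array of such nodes forms a compensator out of the agents themselves.

\subsection{Relevant previous work}

Distributed integral action was used to reject constant disturbances in networks of identical agents in \cite{FYL,ADSJ}, and for heterogeneous agents in \cite{BdBPID,BdB}. The conditions in the last two papers require a stable average. Stability of averaged, or blended, dynamics is also the standing assumption in the theory of strongly coupled heterogeneous networks \cite{Kim,PL,LS}. The internal model principle \cite{WSA} concerns a different goal, namely synchronization on a trajectory generated by a mode that all agents contain.

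Two of the obstructions that appear below have known counterparts. Barkai, Mirkin and Zelazo \cite{BMZ} proved that diffusive coupling cannot internally stabilize agents with common unstable dynamics. Determinant conditions are classical in integral control \cite{Morari}. They also appear as the odd-number limitation of difference feedback and of dynamic coupling \cite{Kokame,Konishi}, which is related to the parity interlacing property \cite{YBL}. The positive results of \cite{Kokame,YBL} use compensators with signed gains, which are not available to us.

In the opposite direction, it is well known that diffusive coupling can quench oscillators whose frequencies differ enough \cite{AEK,MS}, and that transmission delays can do so without any mismatch \cite{RSJ}. Further stabilizing effects of heterogeneity are studied in \cite{MZM}. To our knowledge, no previous result characterizes the linear agents that PI coupling can bring to consensus. Our main contribution is the sufficiency statement: in large populations, invariant cones are the only obstruction besides the two above.

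We borrow several tools. The link between Perron eigenvalues and common invariant cones is studied in \cite{Protasov,RSS}. We use an elementary case of the Oka--Grauert approximation principle \cite{Forstneric}, in a way reminiscent of the construction of units in \cite{YBL}. Our array of nodes runs de Casteljau's algorithm \cite{Farin}, and its use is inspired by the simulation of one biased coin from another \cite{MP}.

\section{Preliminaries}

We write $\C_+=\{s:\operatorname{Re}s\ge0\}$, $\one$ for the vector of ones and $\|\cdot\|$ for the spectral norm. The spectral radius of a matrix $M$ is $\rho(M)$, and $\nu(M)$ is the largest real part of its eigenvalues. A convex cone is \emph{proper} if it is closed, has nonempty interior and contains no line. The following three facts are standard.

\begin{lem}[\cite{BP}]\label{lem:PF}
If $M$ maps a proper cone into itself, then $\rho(M)$ is an eigenvalue of $M$. Consequently, if $e^{tM}$ maps a proper cone into itself for all $t\ge0$, then $\nu(M)$ is an eigenvalue of $M$.
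\end{lem}

\begin{lem}[{\cite[Ch.~2]{KKO}}]\label{lem:SP}
Consider $\dot\xi=M_{11}\xi+M_{12}\eta$, $\varepsilon\dot\eta=M_{21}\xi+M_{22}\eta$, with matrices affine in $\varepsilon$. Suppose that, at $\varepsilon=0$, the fast matrix $M_{22}$ and the slow matrix $M_{11}-M_{12}M_{22}^{-1}M_{21}$ are Hurwitz. Then the system is exponentially stable for all small $\varepsilon>0$.
\end{lem}

\begin{lem}[Bernstein, see \cite{PR}]\label{lem:Bern}
A real polynomial that is positive on $[0,1]$ has positive coefficients in the basis $\binom Dj p^j(1-p)^{D-j}$, $0\le j\le D$, for all sufficiently large $D$.
\end{lem}

\subsection{Blocks of a family of matrices}

Let $\cS\subset\R^{n\times n}$ be nonempty and compact. A maximal chain of common invariant subspaces gives a real basis in which every $A\in\cS$ is block upper triangular. The diagonal blocks $A^{(1)},A^{(2)},\dots$ are \emph{irreducible}: for each $r$, the matrices $A^{(r)}$, $A\in\cS$, have no nontrivial common invariant real subspace. Two blocks $r,r'$ are \emph{similar} if one change of basis turns $A^{(r)}$ into $A^{(r')}$ for all $A\in\cS$. The blocks are unique up to order and similarity.

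\begin{defn}
Block $r$ is \emph{homogeneous} if $A^{(r)}$ is the same for all $A\in\cS$. It is \emph{cooperative} if some proper cone is mapped into itself by $e^{tA^{(r)}}$ for all $A\in\cS$ and $t\ge0$.
\end{defn}

Blocks of size one are always cooperative. By the Lie--Trotter formula, a cone that is invariant for the flows of several matrices is also invariant for the flows of their convex combinations.

\begin{lem}[Density theorem, {\cite[Ch.~XVII]{Lang}}]\label{lem:alg}
Take finitely many irreducible blocks, no two of them similar. The unital real algebra generated by the matrices $\diag_r\{A^{(r)}\}$, $A\in\cS$, is $\cA=\bigoplus_r\cA_r$, where $\cA_r$ is the algebra generated by block $r$. In a suitable basis, $\cA_r$ is the algebra of all square matrices of some size over the reals, the complex numbers or the quaternions, acting on column vectors.
\end{lem}

We shall use four standard consequences.
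\begin{enumerate}
\item[(A1)] Every two-sided ideal of $\cA$ is a sum of some of the $\cA_r$.
\item[(A2)] The elements of $\cA_r$ with positive (real) determinant form a path-connected set.
\item[(A3)] In the complex and quaternionic cases, the elements without real eigenvalues are dense in $\cA_r$. To see this, triangularize and perturb the diagonal.
\item[(A4)] The algebra $\cA_\C=\cA+\mathrm i\cA$ is semisimple, so each of its left ideals is generated by an idempotent.
\end{enumerate}

\section{Problem statement and multiplex PI control}

Consider $N$ agents with states $x_i\in\R^n$, matrices $A_i\in\cS$ and constant disturbances $b_i$:
\begin{equation}\label{eq:agents}
\dot x_i=A_ix_i+b_i+u_i,\qquad
u_i=\sum_{j=1}^N\alpha_{ij}(x_j-x_i)+\sum_{j=1}^N\beta_{ij}\int_0^t(x_j-x_i)\,d\tau .
\end{equation}
The scalar weights $\alpha_{ij}\ge0$ and $\beta_{ij}\ge0$ define the proportional and the integral layer. Their Laplacians $L_P$ and $L_I$ have off-diagonal entries $-\alpha_{ij}$ and $-\beta_{ij}$, and zero row sums. As in \cite{BdB}, \emph{the integral layer is undirected and connected}. Unlike there, we allow $\alpha_{ij}\ne\alpha_{ji}$. The agents are uncoupled in open loop, and the global gains of \cite{BdB} are absorbed in the weights.

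Let $z_i$ be the integral term in \eqref{eq:agents} and let $\widehat A=\diag\{A_1,\dots,A_N\}$. Writing $\widehat L=L\otimes I_n$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=(\widehat A-\widehat L_P)x+z+b,\qquad \dot z=-\widehat L_Ix .
\end{equation}
It evolves on the subspace $\mathcal X=\{(x,z):\sum_iz_i=0\}$. We call it \emph{stable} if its state matrix, restricted to $\mathcal X$, is Hurwitz.

\begin{defn}
Network \eqref{eq:agents} \emph{achieves consensus} if, for every $x(0)$ and every $b$, all the states $x_i(t)$ converge to one constant vector.
\end{defn}

This is the behaviour established in the main theorem of \cite{BdB}. We want to know for which agents some choice of the layers produces it. Large groups of agents are described as follows.

\begin{defn}\label{def:pop}
A \emph{population} on $\cS$ with mean $\Psi$ is a sequence $A_1,A_2,\ldots\in\cS$ such that $\Psi_N\to\Psi$, and every neighbourhood of every point of $\cS$ contains $A_i$ for infinitely many $i$.
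\end{defn}

One example is a finite group of agents repeated periodically. Another, with probability one, is a sequence of independent samples from a distribution with support $\cS$. The mean always belongs to the convex hull of $\cS$.

\section{Convergence Analysis}

We first derive necessary conditions. We then construct a small directed network under the same conditions, and finally embed it in a large population. The conditions are the following.

\begin{defn}\label{def:feas}
A matrix $\Psi$ in the convex hull of $\cS$ is \emph{feasible} if
\begin{enumerate}
\item[i)] $\Psi^{(r)}$ is Hurwitz for every block $r$ that is homogeneous or cooperative;
\item[ii)] $\det(-\Psi^{(r)})>0$ for every other block $r$.
\end{enumerate}
\end{defn}

A real Hurwitz matrix also satisfies the inequality in ii), so a feasible $\Psi$ satisfies it on all blocks.

\subsection{Consensus equilibrium}

\begin{prop}\label{prop:eq}
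Network \eqref{eq:agents} achieves consensus if and only if \eqref{eq:loop} is stable. In that case $\Psi_N$ is nonsingular, the inputs are bounded, and all states converge exponentially to
\begin{equation}\label{eq:xinf}
x_\infty=-\frac1N\Psi_N^{-1}\sum_{i=1}^Nb_i .
\end{equation}
\end{prop}

\begin{proof}
A stable loop converges exponentially to an equilibrium, with bounded inputs. There $\widehat L_Ix=0$, so consensus is achieved.

Suppose now that consensus is achieved, with limit $c$. The derivative of the convergent function $\sum_ix_i$ tends to $N\Psi_Nc+\sum_ib_i$, which must therefore vanish. Since $b$ is arbitrary, $\Psi_N$ is nonsingular and $c=x_\infty$. As $x(0)$ and $b$ vary subject to $\sum_ib_i=0$, the pair $(x,z+b)$ runs over all solutions in $\mathcal X$ of the unforced system. Hence $x\to0$ along all of them. An eigenvector with eigenvalue in $\C_+$ would thus have $x=0$, and then $z=0$ by \eqref{eq:loop}. So the loop is stable.
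\end{proof}

\begin{prop}\label{prop:nec}
If \eqref{eq:loop} is stable, then $\Psi_N$ is feasible.
\end{prop}

\begin{proof}
The closed loop inherits the block triangular form of the agents. It therefore suffices to treat one block, whose index we drop and whose size we call $n$. Put
\[
M(s)=\widehat A-\widehat L_P-\widehat L_I/s .
\]
The characteristic polynomial on $\mathcal X$ is $\chi(s)=s^{n(N-1)}\det(sI-M(s))$. Let $\tau>0$ be the product of the nonzero eigenvalues of $L_I$. Then
\begin{equation}\label{eq:limit}
\lim_{s\to0}s^{n(N-1)}\det(\lambda I-M(s))=\tau^n\det(\lambda I-\Psi_N),
\end{equation}
locally uniformly in $\lambda\in\C$. Indeed, write $\lambda I-M(s)$ in an orthonormal eigenbasis of $L_I$ starting with $\one/\sqrt N$, and multiply all block rows but the first by $s$. The limit is block triangular. Its diagonal blocks are $\lambda I-\Psi_N$ and the nonzero eigenvalues of $L_I$ times $I_n$.

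As $\chi$ is monic, real and Hurwitz, \eqref{eq:limit} gives $0<\chi(0)=\tau^n\det(-\Psi_N)$. This proves ii).

If the block is homogeneous, the subspace $\{x=\one\otimes v,\ z=0\}$ is invariant for the unforced system, with dynamics $\dot v=\Psi_Nv$. So $\Psi_N$ is Hurwitz.

Let the block be cooperative, with cone $C$, and let $s>0$. Since $L_P+L_I/s$ is a Laplacian, $e^{-t(L_P+L_I/s)}$ has nonnegative entries. By the Lie--Trotter formula, $e^{tM(s)}$ preserves $C^N$. Hence $\nu(M(s))$ is an eigenvalue of $M(s)$, and $\chi(s)\ne0$ implies $\nu(M(s))\ne s$. Now $\nu(M(s))<s$ for large $s$, so by continuity this holds for all $s>0$. By \eqref{eq:limit} and Hurwitz's theorem on zeros, every eigenvalue of $\Psi_N$ is a limit of eigenvalues of $M(s)$ as $s\downarrow0$. Thus $\nu(\Psi_N)\le0$. Finally, $\nu(\Psi_N)$ is an eigenvalue of the nonsingular matrix $\Psi_N$ by Lemma \ref{lem:PF}, so it is negative.
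\end{proof}

\subsection{Loop dynamics}

Throughout this subsection $\Psi$ is feasible. We regard the bulk of the population as a single node with matrix $\Psi$, and stabilize it by a feedback loop made of other agents.

Fix $k>\max_{B\in\cS}\|B\|$. An agent with matrix $B$ that follows another node, through a proportional link of weight $k$ and an integral link of weight $1$, has transfer matrix
\begin{equation}\label{eq:R}
R_B(s)=(ks+1)\big(s^2I+s(kI-B)+I\big)^{-1}.
\end{equation}
This subsystem is stable, because $\operatorname{Re}(s+k+1/s)>\|B\|$ on $\C_+\setminus\{0\}$ and the inverted matrix equals $I$ at $s=0$. A \emph{word} is a nonempty finite list $w=(B_1,\dots,B_l)$ of elements of $\cS$. The product $R_w=R_{B_1}\cdots R_{B_l}$ is realized by a chain of agents.

We use the frequency variable
\[
p=\frac{s}{s+1}.
\]
It maps $\C_+\cup\{\infty\}$ onto the disc $\D=\{|p-\frac12|\le\frac12\}$, and $[0,\infty]$ onto $[0,1]$.

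The first lemma removes all characteristic roots from the nonnegative real axis. This is the step in which invariant cones and determinants play a role.

\begin{lem}\label{lem:real}
For all sufficiently large $k$ there are finitely many words $w$, and continuous functions $\gamma_w\ge0$ with compact support in $(0,\infty)$, such that
\[
sI-\Psi+\sum_w\gamma_w(s)\big(I-R_w(s)\big)
\]
is invertible for every real $s\ge0$.
\end{lem}

\begin{proof}
See Appendix \ref{app:real}.
\end{proof}

The second lemma shows that the rest of the half-plane imposes no further condition.

\begin{lem}\label{lem:complex}
For $k$ as in Lemma \ref{lem:real}, there are finitely many words $w$ and real polynomials $c_w$, positive on $[0,1]$, such that
\begin{equation}\label{eq:Delta}
\Delta(s)=sI-\Psi+p\sum_wc_w(p)\big(I-R_w(s)\big)
\end{equation}
is invertible for every $s\in\C_+$.
\end{lem}

\begin{proof}
See Appendix \ref{app:complex}.
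\end{proof}

We now realize \eqref{eq:Delta} with constant weights. A \emph{template} is a directed PI network on nodes $0,\dots,J$ of the form
\begin{equation}\label{eq:template}
\begin{aligned}
\dot x_0&=\Psi x_0+\kappa(x_J-x_0),\\
\dot x_v&=B_vx_v+\sum_{u<v}\alpha^\circ_{vu}(x_u-x_v)+z_v,\qquad
\dot z_v=\sum_{u<v}\beta^\circ_{vu}(x_u-x_v),\qquad 1\le v\le J .
\end{aligned}
\end{equation}
Here $B_v\in\cS$, all weights are nonnegative, and for each $v\ge1$ exactly one $\beta^\circ_{vu}$ is positive.

\begin{lem}\label{lem:template}
There is an exponentially stable template.
\end{lem}

\begin{proof}
For each word of Lemma \ref{lem:complex}, attach to node $0$ a chain whose last node carries the signal $y_w=R_wx_0$.

All other nodes are \emph{relays}. A relay has any matrix $B\in\cS$ and two inputs. Its proportional input $f$ is a convex combination of the states of earlier nodes, and its integral input $f'$ is the state of one earlier node. Its equations are
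\[
\dot x_v=Bx_v+g(f-x_v)+z_v,\qquad \dot z_v=g(f'-x_v),
\]
with a gain $g$ common to all relays. With $\xi_v=z_v/g$ and $\varepsilon=1/g$ they become
\[
\varepsilon\dot x_v=\varepsilon Bx_v+f-x_v+\xi_v,\qquad \dot\xi_v=f'-x_v .
\]
Take the relay states $x_v$ as the fast variables. The fast matrix is block triangular with diagonal blocks $-I$. In the slow system a relay obeys $x_v=f+\xi_v$ and $\dot\xi_v=f'-f-\xi_v$. It is therefore a stable filter with
\begin{equation}\label{eq:relay}
x_v=pf+(1-p)f' .
\end{equation}

By Lemma \ref{lem:Bern}, there is $D\ge1$ such that $c_w(p)=\sum_{j=0}^Dc_{wj}\binom Djp^j(1-p)^{D-j}$ with $c_{wj}>0$ for all $w$ and $j$. Choose $\kappa>\max_j\sum_wc_{wj}$. Then
\[
f_j=x_0+\frac1\kappa\sum_wc_{wj}(y_w-x_0)
\]
is a convex combination of node states. We introduce relays $(l,j)$, for $0\le l\le D$ and $0\le j\le D-l$, as follows.
\begin{itemize}
\item Relay $(0,j)$ has proportional input $f_j$ and integral input $x_0$.
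\item For $l\ge1$, relay $(l,j)$ takes its proportional input from $(l-1,j+1)$ and its integral input from $(l-1,j)$.
\end{itemize}
Let $J$ be the last relay, $(D,0)$. By \eqref{eq:relay} and induction on $l$, in the slow system
\[
x_J=\sum_{j=0}^D\binom Djp^j(1-p)^{D-j}\big(x_0+p(f_j-x_0)\big)
=x_0-\frac p\kappa\sum_wc_w(p)(I-R_w)x_0 .
\]
In that system, nodes $1,\dots,J$ form a cascade of stable subsystems driven by $x_0$. By the Schur complement formula, the characteristic polynomial of the slow system is that of the cascade times $\det\Delta(s)$. It has no roots in $\C_+$ by Lemma \ref{lem:complex}. Lemma \ref{lem:SP} now gives stability for large $g$.
\end{proof}

\subsection{Main Result}

\begin{thm}\label{thm:main}
Let $\cS\subset\R^{n\times n}$ be compact, and consider network \eqref{eq:agents} with nonnegative weights and an undirected, connected integral layer.
\begin{enumerate}
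\item[(a)] For any $N$ and any $A_1,\dots,A_N\in\cS$, if some choice of the layers achieves consensus, then $\Psi_N$ is feasible.
\item[(b)] Let $A_1,A_2,\dots$ be a population on $\cS$ whose mean is feasible. Then for every sufficiently large $N$ there are layers with which the first $N$ agents achieve consensus, exponentially and on the value \eqref{eq:xinf}. The integral layer can be a weighted spanning tree, and the proportional layer can be undirected except for one link.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Propositions \ref{prop:eq} and \ref{prop:nec}. For (b), fix a stable template \eqref{eq:template} for the mean $\Psi$. We replace its nodes by clusters of rapidly decreasing size, so that an undirected link between two clusters has little effect on the larger one.

\emph{The layers.} Partition the agents into nonempty clusters $C_0,\dots,C_J$, to be specified below, with sizes $m_v$ and average matrices $\bar A_v$. Pick a representative in each cluster. For $u<v$, join the representatives of $C_u$ and $C_v$ by an undirected proportional link of weight $m_v\alpha^\circ_{vu}$ and an undirected integral link of weight $m_v\beta^\circ_{vu}$. Add one directed proportional link, of weight $m_0\kappa$, through which the representative of $C_0$ follows that of $C_J$. Call the resulting Laplacians $L_P'$ and $L_I'$.

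Let $L_0$ be the Laplacian of a forest consisting of one spanning tree in each cluster, and set
\[
L_P=L_P'+g_0L_0,\qquad L_I=L_I'+g_0L_0,\qquad g_0>0 .
\]
Every template node $v\ge1$ has exactly one integral link to an earlier node. Hence the integral layer is a spanning tree.

\emph{The aggregated system.} In \eqref{eq:loop} with $b=0$, give all agents of $C_v$ the same state $x_v$ and average the equations over each cluster. With $z_v$ the average integral state of $C_v$, and $\delta_{v0}$ the Kronecker symbol, we obtain
\begin{equation}\label{eq:agg}
\begin{aligned}
\dot x_v&=\bar A_vx_v+\sum_{u<v}\alpha^\circ_{vu}(x_u-x_v)+\sum_{u>v}\frac{m_u}{m_v}\alpha^\circ_{uv}(x_u-x_v)+z_v+\delta_{v0}\,\kappa(x_J-x_0),\\
\dot z_v&=\sum_{u<v}\beta^\circ_{vu}(x_u-x_v)+\sum_{u>v}\frac{m_u}{m_v}\beta^\circ_{uv}(x_u-x_v).
\end{aligned}
\end{equation}
On $\mathcal X$ we can eliminate $z_0=-\sum_{v\ge1}(m_v/m_0)z_v$. After this, \eqref{eq:agg} becomes the template if all ratios $m_u/m_v$ with $u>v$ are set to zero, $\bar A_0=\Psi$ and $\bar A_v=B_v$. Since Hurwitz matrices form an open set, there is $\eta>0$ such that \eqref{eq:agg} is stable whenever
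\begin{equation}\label{eq:close}
\frac{m_u}{m_v}<\eta\quad(u>v),\qquad \|\bar A_0-\Psi\|<\eta,\qquad \|\bar A_v-B_v\|<\eta\quad(v\ge1).
\end{equation}
Fix $m_1,\dots,m_J$ with ratios as in \eqref{eq:close}. By Definition \ref{def:pop}, we can fix disjoint sets $C_1,\dots,C_J$ of these sizes such that every agent of $C_v$ has its matrix within $\eta$ of $B_v$. Let $C_0$ contain all the others among the first $N$ agents. As $N\to\infty$ we have $m_0\to\infty$ and $\bar A_0\to\Psi$. So \eqref{eq:close} holds for all large $N$. Fix such an $N$.

\emph{The full system.} With $\zeta=z-x$, the unforced loop reads
\[
\dot x=(\widehat A-\widehat L_P'+I)x-g_0\widehat L_0x+\zeta,\qquad
\dot\zeta=-(\widehat A-\widehat L_P'+\widehat L_I'+I)x-\zeta .
\]
The gain $g_0$ has disappeared from the second equation. Split $x=\bar x+\tilde x$ and $\zeta=\bar\zeta+\tilde\zeta$, where the bars denote orthogonal projection on $\ker\widehat L_0$, that is, averaging over the clusters. The constraint that defines $\mathcal X$ involves only $\bar x+\bar\zeta$.

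Apply Lemma \ref{lem:SP} with $\varepsilon=1/g_0$ and fast variable $\tilde x$. The fast matrix is $-\widehat L_0$ restricted to its range, which is Hurwitz. The slow system is obtained by setting $\tilde x=0$. In it, $(\bar x,\bar x+\bar\zeta)$ obeys \eqref{eq:agg}, while $\dot{\tilde\zeta}$ equals $-\tilde\zeta$ plus a linear function of $\bar x$. This is a cascade of two stable systems. Therefore \eqref{eq:loop} is stable for large $g_0$, and Proposition \ref{prop:eq} completes the proof.
\end{proof}

\begin{rem}\hfill
\begin{itemize}
\item The number of agents outside $C_0$ does not depend on $N$. A fixed finite group stabilizes an arbitrarily large unstable bulk, although the gains do depend on $N$.
\item Local state feedback in general moves the consensus value \cite{BdB}. Here the value \eqref{eq:xinf} is kept, and only $N-1$ integral links are used.
\item Part (a) remains true in the presence of an open-loop diffusive layer, which can be absorbed in $L_P$. Part (b) requires freedom to choose both graphs.
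\end{itemize}
\end{rem}

For a given finite group of agents, the two parts combine into an equivalence.

\begin{cor}\label{cor:iff}
Let $A_1,\dots,A_m$ be real $n\times n$ matrices with average $\Psi$, and let $\cS=\{A_1,\dots,A_m\}$. The following are equivalent.
\begin{enumerate}
\item[1)] Some number of copies of the group can be brought to consensus by \eqref{eq:agents}.
\item[2)] Every sufficiently large number of copies can, with a tree as integral layer and one directed proportional link.
\item[3)] $\Psi$ is feasible.
\end{enumerate}
\end{cor}

\begin{proof}
Every union of copies has average $\Psi$, so 1) implies 3) by Theorem \ref{thm:main}(a). Part (b), applied to the periodic population, shows that 3) implies 2). Clearly 2) implies 1).
\end{proof}

\begin{cor}\label{cor:det}
Suppose that $A_1,\dots,A_m$ are not all equal and have no nontrivial common invariant real subspace. Suppose also that some convex combination of them has no real number among its eigenvalues of largest real part. Then the statements of Corollary \ref{cor:iff} hold if and only if $\det(-\Psi)>0$.
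\end{cor}

\begin{proof}
There is one block. It is not homogeneous, and by Lemma \ref{lem:PF} it is not cooperative.
\end{proof}

\subsection{Control Algorithm}

The proof amounts to the following centralized design of a distributed controller.
\begin{enumerate}
\item[S1] Find the irreducible blocks and test the conditions of Definition \ref{def:feas}. If $\Psi_N$ fails them, no layers work.
\item[S2] If the population mean is feasible, choose words and polynomials as in Lemmas \ref{lem:real} and \ref{lem:complex}.
\item[S3] Build the chains and the relays, and raise $g$ until the template is stable.
\item[S4] Form clusters satisfying \eqref{eq:close}, which is possible for large $N$. Raise $g_0$ until the network is stable.
\end{enumerate}

\subsection{Example}

The numerical example of \cite{BdB} mixes stable agents with oscillatory and unstable ones, the latter two having the matrices
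\[
E_1=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad E_3=\begin{bmatrix}1&1\\0&0.5\end{bmatrix}.
\]
Remove all the stable agents, and let a fraction $\vartheta\in(0,1)$ of the population be of type $E_3$. Then
\[
\Psi=\begin{bmatrix}\vartheta&1\\ \vartheta-1&\vartheta/2\end{bmatrix},\qquad
\operatorname{tr}\Psi=\frac{3\vartheta}2>0,\qquad \det(-\Psi)=\frac{\vartheta^2}2+1-\vartheta>0 .
\]
Both eigenvalues of $\Psi$ are unstable, so the procedure of \cite{BdB} calls for local feedback. However, $E_1$ has no real eigenvalue. There is thus a single block, which is neither cooperative nor homogeneous, and $\Psi$ is feasible. For every $\vartheta\in(0,1)$, a large enough population reaches consensus by relative PI coupling alone.

\subsection{Discussion}

The directed link in Theorem \ref{thm:main}(b) cannot be removed in general.

\begin{prop}
If all $A_i$ are symmetric and both layers are undirected, consensus requires $\Psi_N$ to be Hurwitz. Moreover, there is a group of four symmetric agents whose average is feasible but not Hurwitz.
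\end{prop}

\begin{proof}
The cooperative case of Proposition \ref{prop:nec} used the cone only to show that $\nu(M(s))$ and $\nu(\Psi_N)$ are eigenvalues. Here this follows from symmetry, which proves the first claim.

For the second, take $2I\pm S_1$ and $2I\pm S_2$, where $S_1=\diag\{1,-1\}$ and $S_2=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. They have no common eigenvector, so there is one block, which is not homogeneous. A common invariant cone would be preserved by $e^{tS_1}$ and $e^{tS_2}$ for all real $t$. These matrices generate $SL_2(\R)$, which contains $-I$, so the cone cannot be proper. Finally, $\Psi=2I$ has $\det(-\Psi)=4>0$.
\end{proof}

For this group, no number of copies reaches consensus with undirected layers, while one directed link suffices for all large numbers of copies.

The cooperative case of Proposition \ref{prop:nec} did not use irreducibility either. A Hurwitz average is therefore necessary whenever all $A_i$ have nonnegative off-diagonal entries. This includes scalar agents, such as those of the power network model with equal inertias in \cite{BdB}.

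\section{Application to networks of unstable oscillators}

Near a Hopf bifurcation, the linear part of an oscillator in normal form is
\begin{equation}\label{eq:osc}
A_i=\begin{bmatrix}a_i&\omega_i\\-\omega_i&a_i\end{bmatrix},\qquad a_i>0,\quad\omega_i>0 .
\end{equation}
Every such agent, and every weighted average of them, strictly expands the Euclidean norm. The classical quenching results for instantaneous diffusive coupling need a spread of frequencies that is large enough compared with the growth rates \cite{AEK,MS}. With two layers, no such threshold remains.

\begin{cor}
Take finitely many oscillators \eqref{eq:osc}. Sufficiently many copies of the group can be brought to consensus by \eqref{eq:agents} if and only if the oscillators are not all identical. If they share one frequency, proportional coupling alone leaves them unstable, on every directed graph and for every number of copies.
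\end{cor}

\begin{proof}
The matrices have no real eigenvalues, so there is one block. If they are identical, the block is homogeneous and its average is not Hurwitz. Otherwise Corollary \ref{cor:det} applies, with $\det(-\Psi)=\bar a^2+\bar\omega^2>0$, where $\bar a$ and $\bar\omega$ are the average parameters.

Let all $\omega_i=\omega$. The matrix $\diag\{a_i\}-L_P$ has nonnegative off-diagonal entries and positive row sums, so it has a real eigenvalue $\lambda>0$. Then $\lambda\pm\mathrm i\omega$ are eigenvalues of $\widehat A-\widehat L_P$.
\end{proof}

For oscillators with equal frequencies and different growth rates, the integral layer thus does more than cancel the disturbances: without it the network cannot be stabilized.

\section{Conclusions}

We have characterized the groups of heterogeneous linear agents that, when present in large enough numbers, can be brought to a constant consensus by multiplex PI control with an undirected integral layer and a possibly directed proportional layer. The average must be Hurwitz on homogeneous and cooperative blocks, and must have the right determinant sign on all others. A tree of integral links and a single directed proportional link are enough.

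The result concerns feasibility. We have not bounded the number of agents or the gains, and those produced by the proof may be very large. It remains open how they must grow as the heterogeneity vanishes. The exact criterion when both layers are undirected is also open; the symmetric example shows that it is strictly more demanding.

\appendix

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

The matrices in Lemmas \ref{lem:real} and \ref{lem:complex} are block triangular, and similar blocks have equal determinants. In both appendices we may therefore replace each $A\in\cS$, and $\Psi$, by its block diagonal part, keeping one block from each similarity class. The algebra generated by $\cS$ is then $\cA=\bigoplus_r\cA_r$, as in Lemma \ref{lem:alg}. Feasibility implies that
\begin{equation}\label{eq:nocommon}
\text{there are no $s\in\C_+$ and complex $v\ne0$ with $Av=sv$ for all $A\in\cS$.}
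\end{equation}
Indeed, take a block in which such a $v$ has a nonzero component. The real and imaginary parts of that component span an invariant subspace, hence the whole block. The block is then homogeneous with eigenvalue $s$, contrary to condition i).

\subsection*{A cone of products}

A \emph{schedule} $\sigma$ is a finite list of pairs $(B_j,t_j)\in\cS\times[0,\infty)$. Put $T_\sigma=\sum_jt_j$ and $\Phi_\sigma=e^{t_1B_1}e^{t_2B_2}\cdots$. For $s\ge0$, let $\cK_s\subset\R\oplus\cA$ be the closed convex cone generated by all the pairs $(e^{sT_\sigma},\Phi_\sigma)$. It contains the identity and is closed under products.

We regard the summand $\R$ as an additional cooperative block, numbered $0$, with $A^{(0)}=s$ for all $A\in\cS$. By \eqref{eq:nocommon}, it is not similar to any other block. The linear span of $\cK_s$ is an algebra that contains all the pairs $(s,A)$. By Lemma \ref{lem:alg}, this span is $\R\oplus\cA$.

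\begin{lem}\label{lem:free}
Let $s\ge0$ and $P\in\cK_s$. Suppose that $\rho(P^{(r)})>\rho(P^{(r')})$ for every cooperative block $r'$, including $r'=0$. Then the whole subspace $\cA_r$ is contained in $\cK_s$.
\end{lem}

\begin{proof}
The subspace $\mathcal J=\cK_s\cap(-\cK_s)$ is invariant under left and right multiplication by $\cK_s$. It is thus an ideal and, by (A1), a sum of blocks. Let $\mathcal B$ be the sum of the remaining blocks, and suppose that $r$ is one of them.

Since $\mathcal J\subset\cK_s$, the projection $\cK$ of $\cK_s$ on $\mathcal B$ equals $\cK_s\cap\mathcal B$. It is a proper cone in $\mathcal B$, is closed under products, and contains the identity of $\mathcal B$. Left multiplication by $X\in\cK$ preserves $\cK$ and has the same eigenvalues as $X$. By Lemma \ref{lem:PF},
\begin{equation}\label{eq:perron}
\rho(X)\text{ is an eigenvalue of }X\text{ for every }X\in\cK .
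\end{equation}

Project $P$ on $\mathcal B$ and move it slightly into the interior of $\cK$, keeping the strict inequalities. Let $q$ be a block of this element with the largest spectral radius. That radius is positive, and $q$ is not cooperative. Multiplying block $q$ by a number slightly larger than one, we find a nonempty open subset of $\cK$ on which block $q$ has strictly larger spectral radius than all the other blocks. By \eqref{eq:perron}, every element of this subset has a real eigenvalue in block $q$. So $\cA_q$ is a full real matrix algebra, by (A3).

Choose $X$ in this subset such that $X^{(q)}$ has distinct eigenvalues. Then $1+\rho(X)$ is a simple eigenvalue of $I+X$, and all other eigenvalues have smaller modulus. The powers of $(I+X)/(1+\rho(X))$ therefore converge to a projection $E=v\varphi^T\in\cK\cap\cA_q$, with $\varphi^Tv=1$. For every schedule,
\[
E\,\Phi_\sigma^{(q)}E=(\varphi^T\Phi_\sigma^{(q)}v)\,E\in\cK .
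\]
As $\cK$ contains no line, $\varphi^T\Phi^{(q)}_\sigma v\ge0$.

Let $C$ be the closed convex cone generated by the vectors $\Phi^{(q)}_\sigma v$. It is nonzero, lies in a half-space, and is invariant under all the flows of block $q$. Its span and $C\cap(-C)$ are common invariant subspaces, so irreducibility shows that $C$ is proper. Hence $q$ is cooperative, a contradiction.
\end{proof}

\subsection*{An invertible path}

Put $W_\sigma(s)=I-e^{-sT_\sigma}\Phi_\sigma$, and let $\mathcal W_s\subset\cA$ be the closed convex cone generated by these matrices. The linear map $(t,X)\mapsto tI-X$ sends $\cK_s$ into $\mathcal W_s$. Hence $\cA_r\subset\cK_s$ implies $\cA_r\subset\mathcal W_s$.

Fix $\bar s>\rho(\Psi)$. By compactness, there is a finite set $\Sigma$ of schedules such that the pairs $(1,e^{-sT_\sigma}\Phi_\sigma)$, $\sigma\in\Sigma$, span $\R\oplus\cA$ for every $s\in[0,\bar s]$. Their sum $Y(s)$ is then an interior point of $\cK_s$. Define
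\[
\theta(s)=\varepsilon\max\{0,s(\bar s-s)\},\qquad X_0(s)=\theta(s)\sum_{\sigma\in\Sigma}W_\sigma(s),\qquad H_0(s)=sI-\Psi+X_0(s).
\]
By condition i), we can fix $\varepsilon>0$ so small that $\Psi-X_0(s)$ is Hurwitz on every cooperative block of $\cA$, for all $s\ge0$.

\medskip\noindent\emph{Claim.} If $H_0^{(r)}(s)$ is singular for some $s\ge0$, then there is $\delta>0$ such that $\cA_r\subset\mathcal W_{s'}$ for all $s'\in[0,s+\delta]$.

\medskip
Since $\Psi$ is nonsingular and $\bar s>\rho(\Psi)$, we have $0<s<\bar s$, so $\theta=\theta(s)>0$. Let $Z=(s,\Psi)$. As $\Psi$ is a convex combination of elements of $\cS$, the Lie--Trotter formula gives $e^{tZ}\in\cK_s$ for $t\ge0$. Consequently, all terms of the Dyson series
\[
e^{Z+\theta Y(s)}=e^Z+\theta\int_0^1e^{(1-t)Z}\,Y(s)\,e^{tZ}\,dt+\cdots
\]
belong to $\cK_s$. The displayed integrand is interior to $\cK_s$, being the image of $Y(s)$ under an invertible linear map that sends $\cK_s$ into itself. So the integral is interior, and hence so is
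\[
e^{-\theta|\Sigma|}\,e^{Z+\theta Y(s)}=\big(e^s,\;e^{\Psi-X_0(s)}\big).
\]
Block $r$ of this element has the eigenvalue $e^s$. Block $0$ equals $e^s$, and the other cooperative blocks have spectral radius less than one.

Multiply block $r$ by a number slightly larger than one, staying in $\cK_s$. Then approximate the result by a finite nonnegative combination $P=\sum_\sigma\kappa_\sigma(e^{sT_\sigma},\Phi_\sigma)$. This $P$ satisfies the strict inequalities of Lemma \ref{lem:free}. Replacing $s$ by $s'$ in $P$ changes only block $0$, continuously and monotonically. The inequalities therefore persist for $0\le s'\le s+\delta$, for some $\delta>0$. Lemma \ref{lem:free} proves the claim.

\medskip
Consider a block $r$ on which $H_0$ is singular somewhere in $[0,\infty)$. Apply the claim at the largest such point $s$, and put $s_r=s+\delta$. The determinant of $H_0^{(r)}$ does not vanish on $[s_r,\infty)$ and is positive for large arguments, so it is positive at $s_r$. At $0$ it equals $\det(-\Psi^{(r)})>0$. By (A2), we can replace $H_0^{(r)}$ on $[0,s_r]$ by a path of invertible elements of $\cA_r$ with the same endpoints. By the claim, the change made at each $s'\in[0,s_r]$ lies in $\mathcal W_{s'}$.

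Doing this for every such block, we obtain a continuous function $X(s)\in\mathcal W_s$ such that $sI-\Psi+X(s)$ is invertible for all $s\ge0$. It vanishes at $s=0$ and for large $s$.

\subsection*{Approximation by words}

The inverse of $sI-\Psi+X(s)$ is bounded on $[0,\infty)$. Hence there is $\eta>0$ such that perturbations of norm less than $\eta$ preserve invertibility.

The set $\{s:\|X(s)\|\ge\eta\}$ is compact in $(0,\infty)$. Cover it by finitely many open intervals, relatively compact in $(0,\infty)$, on each of which $X(s)$ is at distance less than $\eta$ from a finite combination of the $W_\sigma(s)$ with constant nonnegative coefficients. On the open set $\{s:\|X(s)\|<\eta\}$, use the zero combination. A partition of unity yields finitely many continuous $\gamma_\sigma\ge0$, compactly supported in $(0,\infty)$, such that $sI-\Psi+\sum_\sigma\gamma_\sigma(s)W_\sigma(s)$ is invertible for all $s\ge0$.

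Finally, \eqref{eq:R} can be written as
\begin{equation}\label{eq:Rinv}
R_B(s)^{-1}=I+\frac{sI-B}{k+1/s},\qquad s\in\C_+\setminus\{0\}.
\end{equation}
Thus $R_B(s)^{\lfloor kt\rfloor+1}\to e^{-st}e^{tB}$ as $k\to\infty$, uniformly on compact subsets of $(0,\infty)$. For large $k$, each $e^{-sT_\sigma}\Phi_\sigma$ may therefore be replaced by some $R_w(s)$ without losing invertibility. \qed

\section{Proof of Lemma \ref{lem:complex}}\label{app:complex}

In the variable $p$ we have $(1-p)\Delta=G_0+\sum_wc_wG_w$, where
\[
G_0=pI-(1-p)\Psi,\qquad G_w=p(1-p)(I-R_w).
\]
These are real rational functions with values in $\cA_\C$ and no poles in $\D$. It suffices to make $G_0+\sum_wc_wG_w$ invertible on $\D$.

\emph{The words span the algebra.} Let $d=\dim\cA$, and choose a finite set $\cS_0\subset\cS$ with the same affine hull as $\cS$. To the words of Lemma \ref{lem:real}, add all words over $\cS_0$ of length at most $d$, setting $\gamma_w=0$ for the new ones.

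Fix $s\in\C_+\setminus\{0\}$. Let $V_l$ be the complex span of the matrices $I-R_w(s)$, for words over $\cS_0$ of length at most $l$, with $V_0=\{0\}$. The identity $I-R_BR_w=(I-R_B)+R_B(I-R_w)$ gives
\[
V_{l+1}=V_1+\sum_{B\in\cS_0}R_BV_l .
\]
The increasing sequence $V_l$ is thus constant once two consecutive terms agree, and so $V_{d+1}=V_d$. It follows that $V_d$ is invariant under left multiplication by each $R_B$, hence by $R_B^{-1}$, and hence by $B$, in view of \eqref{eq:Rinv}. So $V_d$ is a left ideal of $\cA_\C$. It contains $R_B^{-1}(I-R_B)$, which is a nonzero multiple of $sI-B$.

If $V_d\ne\cA_\C$, then by (A4) it is generated by an idempotent other than $I$. A nonzero vector $v$ in the kernel of this idempotent satisfies $Bv=sv$ for all $B\in\cS_0$, and so for all $B\in\cS$. This contradicts \eqref{eq:nocommon}. Therefore the matrices $G_w(p)$ span $\cA_\C$ for every $p\in\D\setminus\{0,1\}$.

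\emph{A B\'ezout identity.} In a real basis of $\cA$, the $G_w$ are the columns of a matrix with $d$ rows. Its entries lie in the principal ideal domain of real rational functions without poles in $\D$. Its $d\times d$ minors have no common zero in $\D\setminus\{0,1\}$. The ideal they generate therefore contains $h(p)=(p(1-p))^\mu$ for some $\mu\ge1$. Combining the adjugates of the corresponding submatrices, we obtain linear functionals $\ell_w(p;\cdot)$, with coefficients in the same ring, such that
\begin{equation}\label{eq:bezout}
\sum_w\ell_w(p;E)\,G_w(p)=h(p)E\qquad\text{for all }E\in\cA_\C .
\end{equation}

\emph{An invertible approximation.} The functions $\gamma_w/p$ extend continuously to $[0,1]$ and are nonnegative. By Lemma \ref{lem:real}, $G_0+\sum_w(\gamma_w/p)G_w$ is invertible on $[0,1)$, and it equals $I$ at $p=1$. By the Weierstrass theorem, there are real polynomials $a_w$, positive on $[0,1]$, such that
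\[
H=G_0+\sum_wa_wG_w
\]
is invertible on $[0,1]$. Then $H$ is holomorphic and invertible on an open rectangle $\Omega\supset[0,1]$ that is symmetric about the real axis.

By Runge's theorem, $H^{-1}H'$ is a locally uniform limit on $\Omega$ of polynomials $\Gamma_j$ with coefficients in $\cA_\C$. As $H$ is real on the real axis, we may take the coefficients in $\cA$. Let $U_j$ solve
\[
U_j'=U_j\Gamma_j,\qquad U_j(0)=H(0).
\]
Each $U_j$ is entire, takes values in $\cA_\C$, is real on the real axis, and is invertible everywhere by Liouville's formula. Moreover, $U_j\to H$ locally uniformly on $\Omega$.

For large $j$, the function $\log(U_j^{-1}H)$, defined by the power series at $I$, is holomorphic on a fixed neighbourhood of $[0,1]$. It tends to zero uniformly there. Let $Q_j$ be the polynomial of degree less than $2\mu$ that shares its first $\mu$ Taylor coefficients at $0$ and at $1$. The coefficients of $Q_j$ lie in $\cA$ and tend to zero. The difference $U_je^{Q_j}-H$ vanishes to order $\mu$ at $0$ and at $1$, so
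\[
E_j=\frac{U_je^{Q_j}-H}{h}
\]
is holomorphic on a neighbourhood of $\D$ and real on $[0,1]$. The maximum principle, on a small rectangle containing $[0,1]$ in its interior, shows that $E_j\to0$ uniformly on $[0,1]$.

\emph{The weights.} Set $c_w(p)=a_w(p)+\ell_w(p;E_j(p))$, and fix $j$ so large that all the $c_w$ are positive on $[0,1]$. By \eqref{eq:bezout},
\[
G_0+\sum_wc_wG_w=H+hE_j=U_je^{Q_j},
\]
which is invertible on $\D$. The $c_w$ are holomorphic on a neighbourhood of $\D$, so their Taylor series at $\frac12$, which have real coefficients, converge uniformly on $\D$. Sufficiently long truncations preserve both positivity on $[0,1]$ and invertibility on $\D$. These are the required polynomials. \qed

\end{document}
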